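# NESTED CHAIN PARTITIONS OF LYM GRAPHS: A DICHOTOMY FOR EVERY ORDERING OF THE LEVEL SIZES

Claude

*Autonomous unpublished manuscript*

Suppose that the jobs of a precedence graph must be divided into chains, and that the cost of a chain is a strictly concave function of its size. On a level graph with the LYM property, the linear relaxation of this problem has a closed-form value. A partition attains this value exactly when it is nested. Griggs conjectured that a nested partition exists whenever the level sizes are unimodal.

We determine, for any number of levels and without assuming unimodality, which orderings of the level sizes guarantee that an LYM graph has a nested partition. There are two obstructions, which we call an alternation and a zigzag. If an ordering has neither, every LYM graph with that ordering has a nested partition. This includes all sequences of sizes that first fall and then rise. For every other fixed ordering, deciding whether an LYM graph has a nested partition is NP-complete. The existence proof combines network flows with a fixed-point argument for matroid intersection. The conjecture is also shown to fail for regular graphs with six levels.

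**1. Introduction.** A project consists of unit jobs, which form the vertex set $V$ of a directed acyclic graph $G$. Jobs on a common directed path never run at the same time, so they can share a machine. A set of such jobs is a *chain*; its members need not be consecutive on the path. A machine with $j$ jobs costs $\varphi(j)$, where $\varphi$ is strictly concave and $\varphi(0)=0$. The cheapest assignment of jobs to machines is the best integer solution of

$$
(Q)\qquad \min\ \sum_C \varphi(|C|)\,\xi_C\qquad\text{s.t.}\qquad \sum_{C\ni i}\xi_C=1\ \ \text{for all } i\in V,\qquad \xi\ge 0,
$$

where $C$ ranges over the nonempty chains.

We study *level graphs*, whose vertices are divided into nonempty levels $L_1,\dots,L_s$, with every edge going from some $L_r$ to $L_{r+1}$. Write $n_r=|L_r|$, and call the sets
$$I_t=\{r:\ n_r\ge t\},\qquad t=1,2,\dots,$$
the *threshold sets*. The graph is *LYM* if it has a *regular chain covering*: a probability distribution $\mu$ on the chains meeting all levels that induces the uniform distribution on each level. Equivalently, every $X\subseteq L_r$, $r<s$, has at least $|X|n_{r+1}/n_r$ neighbors in $L_{r+1}$ (see [GK]).

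Monma, Schrijver, Todd and Wei [MSTW] showed that the LYM property is precisely what allows their convex resource allocation problem to be solved from the level sizes alone. Their resource is divisible. We ask when the same is true of the indivisible machines in $(Q)$. A partition into chains is *nested* if the sets of levels met by its chains are linearly ordered by inclusion. Its $t$th largest chain then meets exactly the levels in $I_t$.

LEMMA 1 (Integrality Lemma). *If $G$ is LYM, the optimal value of $(Q)$ is $\sum_t\varphi(|I_t|)$. A chain partition attains this value if and only if it is nested.*

PROOF. List the levels by nonincreasing size, and give each vertex of the $j$th one the price $\varphi(j)-\varphi(j-1)$. These prices decrease strictly with $j$. Hence a chain $C$ costs at least the sum of its prices, with equality exactly when it meets the first $|C|$ levels of the list. The prices of all vertices add up to $\sum_t\varphi(|I_t|)$. Restricting $\mu$ to the levels in $I_t$ and summing over $t$ gives a feasible solution of that cost. ■

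Anderson [An] and Griggs [Gr1] proved that an LYM graph has a nested partition if its level sizes are symmetric and unimodal. In 1975 Griggs conjectured that unimodality alone suffices (see [Gr2, ENSST]). Wang [Wa] showed that every LYM graph with three levels has a nested partition. For four levels, sufficient numerical conditions are given in [HLS, ENSST, CL].

The hypothesis of the conjecture concerns only the relative order of the level sizes. We settle every question of this form. Say that $(n_1,\dots,n_s)$ has *shape* $\mathbf a=(a_1,\dots,a_s)$ if $n_r<n_{r'}$ exactly when $a_r<a_{r'}$. Each of the following two definitions includes its mirror image.

- An *alternation* consists of indices $i<j<k<l$ with $\max(a_i,a_k)<\min(a_j,a_l)$.
- A *zigzag* is a division of $\{1,\dots,s\}$ into five consecutive nonempty intervals $P_1,\dots,P_5$ such that all entries in $P_3$ exceed all those in $P_4$, which exceed all those in $P_2$, which exceed all those in $P_1\cup P_5$.

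The shortest examples are $(1,2,1,2)$ and $(1,2,4,3,1)$.

**THEOREM 2 (Dichotomy Theorem).** *Fix a shape $\mathbf a$ of any length.*

(a) *If $\mathbf a$ has no alternation and no zigzag, every LYM graph of shape $\mathbf a$ has a nested partition.*

(b) *Otherwise some LYM graphs of shape $\mathbf a$ have no nested partition, and deciding whether a given one does is NP-complete.*

Part (a) contains the theorems of Anderson, Griggs and Wang. For any number of levels, it also covers every *valley*, meaning a sequence that is first nonincreasing and then nondecreasing. It covers as well every unimodal sequence with a maximum in the second position. A unimodal shape has no alternation, so Griggs's conjecture holds for such a shape exactly when it has no zigzag. A zigzag first becomes possible with five levels.

The classification is by shape. A shape covered by (b) may include particular numerical sequences that still guarantee a nested partition.

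In §2, we prove a linking theorem for two matroids at the ends of an LYM graph. In §3, we treat valleys by network flows and deduce part (a). Part (b) is proved in §4. In §5, we consider weighted and regular graphs.

The following elementary facts will be used throughout.

- Complete bipartite graphs and vertex–edge incidence graphs of trees are LYM. So are disjoint unions of LYM graphs with proportional level sizes.
- A nested partition remains nested when it is restricted to some of the levels.
- Call a matroid of rank $k$ on $X$ *uniformly dense* if every $F\subseteq X$ has rank at least $k|F|/|X|$. This holds whenever a constant vector is a convex combination of its bases. In an LYM graph, the smaller of two consecutive levels can be matched into the larger. The images of these matchings are the bases of a uniformly dense transversal matroid, by the integrality of the bipartite matching polytope.

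**2. A linking theorem.** In this section we link bases of two matroids by chains that belong to a prescribed kind of partition.

**THEOREM 3 (Linking Theorem).** *Let $X_0,\dots,X_d$ be the levels of an LYM graph, with sizes $m_0\ge\dots\ge m_d$. Let $\mathcal A$ and $\mathcal B$ be uniformly dense matroids of the same rank $k$ on $X_0$ and $X_d$. Then there are injections $g_h:X_h\to X_{h-1}$, $1\le h\le d$, taking each vertex to a neighbor, such that $g_1\circ\dots\circ g_d$ maps some base of $\mathcal B$ onto a base of $\mathcal A$.*

For $d=0$ this follows at once from Edmonds' matroid intersection theorem [Ed], so we assume $d\ge1$. Our use of connectivity is in the tradition of the topological matching theorems of [AH, AB]. All homology is over $GF(2)$; see [Mu] for the standard facts.

2.1. *A complex of matchings.* Let $H$ be a bipartite forest with edge set $E$, whose two sides are called *parents* and *children*. A *cell* is a set of edges that meets every parent at least once and every child at most once. A *full matching* is a matching that covers all parents.

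Let $K(H)$ be the set of nonnegative edge weightings that sum to one at every parent and whose support is a cell. This is a polyhedral complex with one face, a product of simplices, for each cell. Its vertices are the full matchings.

LEMMA 4. *If $K(H)$ is nonempty, it is contractible.*

PROOF. Use induction on the number of parents. With no parents, $K(H)$ is a point. Otherwise take an edge $yx$, with parent $y$, one of whose ends is a leaf. If $y$ is a leaf, then $K(H)\cong K(H-x-y)$. If $x$ is a leaf, move all the weight at $y$ linearly onto $yx$. This stays inside $K(H)$ and deformation retracts it onto a copy of $K(H-x-y)$. ■

For $D\subseteq E$, let $O_D$ be the subcomplex of cells $\sigma$ for which $\sigma\cap D$ is not a cell.

LEMMA 5. *Suppose that a full matching contained in $D$ misses $\rho$ children, each of which is incident with an edge outside $D$. Then $\tilde H_i(O_D)=0$ for $-1\le i\le\rho-2$.*

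PROOF. For $\varepsilon\subseteq E\setminus D$, let $D_\varepsilon$ be the forest with edge set $D$ from which the children of $\varepsilon$ have been deleted. Let $\Gamma$ consist of the sets $\varepsilon$ with distinct children for which $D_\varepsilon$ has a full matching.

The sets of children avoided by some full matching in $D$ are the independent sets of the dual of a transversal matroid. Replacing each child by its edges outside $D$, as parallel elements, shows that $\Gamma$ is the independence complex of a matroid. Its rank is at least $\rho$. Hence $\tilde H_i(\Gamma)=0$ for $i\le\rho-2$, since a matroid complex has reduced homology only in its top dimension [Bj].

The relative chain complex of $(K(H),O_D)$ has as a basis the cells $\tau\cup\varepsilon$, where $\varepsilon\in\Gamma$ and $\tau$ is a cell of $D_\varepsilon$. Map $\tau\cup\varepsilon$ to $\varepsilon$ if $\tau$ is a full matching, and to zero otherwise. This is a chain map to the augmented chain complex of $\Gamma$, lowering degrees by one.

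Filter both complexes by $|\varepsilon|$. On the successive quotients, the map is a direct sum of the augmentations of the complexes $K(D_\varepsilon)$. By Lemma 4 these induce isomorphisms in homology, and therefore so does the whole map. Since $K(H)$ is contractible,
$$\tilde H_i(O_D)\cong H_{i+1}(K(H),O_D)\cong\tilde H_i(\Gamma).\qquad ■$$

2.2. *Labels.* For each $h$, the edges between $X_h$ and $X_{h-1}$ have a nonnegative weighting with sum $1$ at each vertex of $X_h$ and sum $m_h/m_{h-1}$ at each vertex of $X_{h-1}$. Choose an extreme such weighting. Its support is a forest $H_h$, whose parents we take to be $X_h$. Let $H$ be the disjoint union of the $H_h$, so that each intermediate vertex occurs once as a parent and once as a child.

For a cell $\sigma$ and $S\subseteq X_d$, let $\sigma[S]$ consist of the edges on paths of $\sigma$ that descend from $S$ to $X_0$. For an edge set $U$, let $F_h(U)$ be the set of its vertices in $X_h$. With $r_{\mathcal A}$ and $r_{\mathcal B}$ denoting the rank functions, put
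$$\delta(U)=k-r_{\mathcal A}(F_0(U))-r_{\mathcal B}(X_d\setminus F_d(U)).$$

If $\delta(\sigma[S])\le0$ for all $S$, the matroid intersection theorem gives $k$ disjoint paths in $\sigma$ from a base of $\mathcal B$ to a base of $\mathcal A$. Let every parent off these paths choose any of its children in $\sigma$. This gives the required injections.

Suppose, then, that Theorem 3 fails. For every cell $\sigma$, the supermodular function $S\mapsto\delta(\sigma[S])$ has maximum at least $1$. Let $S(\sigma)$ be its unique minimal maximizer, and call $\sigma[S(\sigma)]$ the *label* of $\sigma$. An *exit* of a label $\lambda$ is an edge of $H$ outside $\lambda$ that has the same parent as an edge of $\lambda$. A cell contains no exit of its own label. For a set $J$ of labels, let $D(J)$ consist of the edges that are not exits of any member of $J$.

LEMMA 6. *Let $J$ be the set of labels of cells $\sigma_1\subset\dots\subset\sigma_j$ whose labels are distinct. Then $\tilde H_{j-2}(O_{D(J)})=0$.*

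PROOF. Write $S_i=S(\sigma_i)$, $\lambda_i=\sigma_i[S_i]$, $U_i=\lambda_i\cup\dots\cup\lambda_j$, $U=U_1$ and $D=D(J)$. Note that $\sigma_1\subseteq D$ and $U\subseteq\sigma_j$. We first show that
$$\delta(U)+|U\setminus D|\ge j.\tag{2.1}$$
We have $\delta(U_j)\ge1$. For $i<j$, put $T=F_d(U_{i+1})$ and distinguish two cases.

Suppose $S_i\not\subseteq T$. Ancestors in $\sigma_j$ are unique and the cells increase, so
$$F_0(\lambda_i)\cap F_0(U_{i+1})=F_0(\sigma_i[S_i\cap T]).$$
Submodularity of the ranks and minimality of $S_i$ now give
$$\delta(U_i)\ge\delta(U_{i+1})+\delta(\lambda_i)-\delta(\sigma_i[S_i\cap T])\ge\delta(U_{i+1})+1 .$$

Suppose $S_i\subseteq T$. Then $\lambda_i\subseteq\sigma_{i+1}[S_i]\subseteq U_{i+1}$, so $U_i=U_{i+1}$. For every $S$ we have $\delta(\sigma_{i+1}[S])\le\delta(\sigma_i[S])$. If $\sigma_{i+1}[S_i]=\lambda_i$, equality would hold for all $S\subseteq S_i$, and the two cells would have the same label. Hence some path of $\sigma_{i+1}$ descending from $S_i$ leaves $\lambda_i$. Its first edge outside $\lambda_i$ is an exit of $\lambda_i$, and it lies in $U\cap(\sigma_{i+1}\setminus\sigma_i)$. Different values of $i$ give different exits. This proves (2.1).

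Now fix $h$, and write
$$m=m_h,\quad n=m_{h-1},\quad S=F_h(U),\quad F=F_{h-1}(U).$$
Let $c_h$ be the number of edges of $U\setminus D$ in $H_h$. Among full matchings of $H_h$ contained in $D$, let $\rho_h$ be the largest number of missed children that are incident with exits. A full matching inside $\sigma_1$ misses the children of those $c_h$ edges, so $\rho_h\ge c_h$.

For a second bound, let $N\supseteq F$ be the set of neighbors of $S$ in $H_h$. Let $F'$ be the set of children of the edges of $U\cap D$ in $H_h$, so that $|F'|=|F|-c_h$. Every edge of $D$ with parent in $S$ belongs to $U$. Consequently every vertex of $N\setminus F'$ is incident with an exit.

Match $S$ into $F'$ using $\sigma_1$. The fractional weighting and König's theorem give a further matching, of size at least $(m/n)(n-|N|)$, between $X_{h-1}\setminus N$ and $X_h\setminus S$. Both matchings lie in $D$ and avoid $N\setminus F'$. Their union becomes a full matching after at most $(m/n)|N|-|S|$ augmentations within $D$, each of which covers one more child. Thus
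$$\rho_h\ge |N|-|F'|-\frac mn|N|+|S|\ge c_h+|S|-\frac mn|F|.$$

Put $f_h=|F_h(U)|/m_h$. Our two bounds are $c_h$ and $c_h+m_h(f_h-f_{h-1})$. Since $0\le k\le m_h$, they imply $\rho_h\ge c_h+k(f_h-f_{h-1})$. Uniform density gives $\delta(U)\le k(f_d-f_0)$. Summing over $h$ and using (2.1), we obtain
$$\sum_h\rho_h\ge |U\setminus D|+\delta(U)\ge j.$$
Lemma 5 completes the proof. ■

PROOF OF THEOREM 3. Continue to suppose that the theorem fails. Let $\mathcal N$ be the simplicial complex whose faces are the label sets of increasing sequences of cells. Labeling is a simplicial map from the barycentric subdivision of $K(H)$ to $\mathcal N$.

We construct an augmentation-preserving chain map $\psi$ from $\mathcal N$ to $K(H)$, with $\psi(J)$ supported in $O_{D(J)}$, by induction on $|J|$. The complexes $O_{D(J)}$ increase with $J$, so $\psi(\partial J)$ is a reduced cycle of dimension $|J|-2$ in $O_{D(J)}$. By Lemma 6 it bounds a chain there, which we take as $\psi(J)$.

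Compose subdivision, labeling and $\psi$. The result is an augmentation-preserving map from the cellular chain complex of $K(H)$ to itself. Its Lefschetz number is $1$ by Lemma 4. By the Hopf trace formula, some cell $\sigma$ occurs in its own image.

Hence $\sigma\in O_{D(J)}$, where $J$ is the label set of an increasing sequence of cells ending in $\sigma$. But the first cell of that sequence is contained in $\sigma\cap D(J)$. So $\sigma\cap D(J)$ is a cell, a contradiction. ■

**3. Shapes that guarantee a nested partition.** We first treat valleys, in a form that can be combined with the Linking Theorem.

3.1. *Valleys.*

**THEOREM 7 (Valley Theorem).** *Let $G$ be an LYM graph with $s\ge2$ levels whose sizes form a valley, with $n_1\ge n_s$. Put $k=\max_{r>1}n_r$. There is a uniformly dense matroid of rank $k$ on $L_1$ such that each of its bases is the set of first vertices of the nonsingleton chains of a nested partition.*

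PROOF. We build an uncapacitated network. For each $r<s$, take a separate copy $G_r$ of the graph directed from $L_r$ to $L_{r+1}$. In $G_r$, every vertex of $L_r$ supplies one unit and every vertex of $L_{r+1}$ demands one unit. The only exception is that the supplies in $L_1$ are variables in $[0,1]$. Add a sink with demand $k-n_s$.

For $t\le k$, the complement of $I_t$ is empty or is an interval $[\alpha,\omega]$ with $\alpha\ge2$. For each such interval, add a *transfer arc* from $y\in L_\alpha$ in $G_{\alpha-1}$ to $y'\in L_\omega$ in $G_\omega$ whenever $y$ equals or precedes $y'$. If $\omega=s$, direct the transfer arcs to the sink instead.

For every $t\le k$ and every chain $C$ of the regular covering, send flow $\mu_C$ along the following arcs:

- the edge of $C$ in $G_r$, whenever $r$ or $r+1$ belongs to $I_t$;
- the transfer arc determined by $C$ and $t$, if there is one.

At a copy of $L_r$, inflow and outflow cancel unless $r\in I_t$. The total flow is therefore feasible, with supply $k/n_1$ at every vertex of $L_1$.

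Regard the sink as $k-n_s$ unit demands. Consider the transversal matroid of sets of supply vertices that can be matched to demands reachable from them, and contract all supply vertices outside $L_1$. Our flow gives a fractional matching. This is a convex combination of matchings that cover all demands and all contracted vertices. So the contracted matroid has rank $k$ and is uniformly dense.

Given a base, take a corresponding matching and link each matched supply vertex to its demand. Linked vertices are comparable in $G$. Every vertex outside $L_1$ has one incoming link. Every vertex in the base or in $L_2\cup\dots\cup L_{s-1}$ has one outgoing link. Each link either joins consecutive levels or skips exactly one of the intervals $[\alpha,\omega]$, possibly ending at the sink.

All these intervals contain a smallest level, so a chain of links skips at most one of them. The levels of each such chain therefore form a threshold set. These chains, together with the remaining vertices of $L_1$ as singletons, form a nested partition. ■

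3.2. *The general case.* A *run* of $I_t$ is a maximal interval of $\{1,\dots,s\}$ lying entirely inside or entirely outside $I_t$. There is no alternation exactly when every threshold set has at most three runs.

PROOF OF THEOREM 2(a). Reversing $G$ if necessary, assume $n_1\ge n_s$, and put $k=n_1$. For $t\le k$ the set $I_t$ contains $1$, so its complement is an interval or is empty. If no level is larger than $k$, the sizes form a valley and Theorem 7 applies. (The case $s=1$ is trivial.)

Otherwise, each nonempty $I_t$ with $t>k$ contains neither $1$ nor $s$, and so is an interval. Call these intervals *high*. We prove the following by induction on the high interval $I=[p,q]$.

> $(*)$ Given uniformly dense matroids of the same rank on $L_p$ and $L_q$, the levels in $I$ have a nested partition in which some of the longest chains link a base of the first matroid to a base of the second.

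Let $J\subseteq I$ be the largest high interval whose two end levels have equal size. It exists, since all levels in the smallest high interval have equal size.

The levels in $J$ have a nested partition. If $J$ is the smallest high interval, use perfect matchings. Otherwise $J$ arises from the preceding high interval by adding levels of one common size on both sides. Apply $(*)$ to that preceding interval, using the transversal matroids given by its two neighboring levels. Then extend the selected chains to both ends of $J$ by matchings.

Each subsequent high interval up to $I$ adds levels on one side only, by the choice of $J$. A change of side would be a zigzag. By symmetry we may thus assume that $J=[p,q']$, with $n_{q'}\ge\dots\ge n_q$. The longest chains in $J$ give a bijection from $L_p$ to $L_{q'}$. Carry the first matroid along this bijection and apply Theorem 3 to $L_{q'},\dots,L_q$. Extending the longest chains by the resulting matchings proves $(*)$.

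Now take $[p,q]=I_{k+1}$. The complement of $I_k$ lies on one side of $[p,q]$. If it is nonempty and lies on the left, then $n_s=k$, and we reverse $G$. Hence we may assume that $n_1=\dots=n_{p-1}=k$ and that $n_q,\dots,n_s$ is a valley.

Theorem 7 gives a matroid $\mathcal B'$ on $L_q$ of some rank $k'\le k$. Its spanning sets of size $k$ are the bases of a matroid $\mathcal B$ with rank function
$$r_{\mathcal B}(F)=\min\{|F|,\ r_{\mathcal B'}(F)+k-k'\},$$
which is again uniformly dense. Apply $(*)$ to $\mathcal B$ and the transversal matroid on $L_p$ given by $L_{p-1}$. Extend the $k$ selected chains back to $L_1$ by matchings. Their right ends contain a base of $\mathcal B'$, to which we attach the chains of Theorem 7. The result is a nested partition of $G$. ■

**4. The decision problem.** The existence of a nested partition is clearly in NP. We reduce from three-dimensional matching with every element in exactly three triples.

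This version is NP-complete by a device of Gonzalez [Go]. Start from the version with at most three occurrences [GJ]. While there are elements $a,b,c$, one on each side, with fewer than three occurrences, add new elements $a',b',c'$ and the triples $ab'c'$, $a'bc'$, $a'b'c$, $a'b'c'$. Any two of these triples intersect, so a perfect matching must use the last one. The three sides always have the same total number of occurrences, so the process ends with a regular instance.

Below, $t$ is the size of each side of the regular instance. It has $3t$ elements and $3t$ triples.

4.1. *The shortest alternation.*

LEMMA 8. *The problem is NP-complete for LYM graphs with level sizes of the form $(m,n,m,n)$, where $m<n\le2m$.*

PROOF. Take three disjoint copies of the instance, with combined sides $A,B,C$ of size $q=3t$. We form $q+1$ stars, each with $q$ leaves.

For $b\in B$, the star of $b$ has $t$ leaves for each triple $abc$. These leaves have color $a$, and their edges have color $c$. One extra star has a leaf of each color in $A$, and all its edges have color $*$. Every center has color $*$. Each vertex color now occurs $q+1$ times, and each edge color occurs $q$ times.

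Let $L_2$ and $L_3$ be the vertices and the edges of the stars, joined by incidence. Join each vertex color class completely to $q$ vertices of its own in $L_1$. Join each edge color class completely to $q+1$ vertices of its own in $L_4$. This graph is LYM.

A nested partition consists of chains meeting all four levels and $q+1$ chains meeting only $L_2$ and $L_4$. It exists if and only if we can choose a vertex and an incident edge in every star so that the chosen vertices have distinct colors and the chosen edges have distinct colors.

A perfect matching gives such a choice, using the center of the extra star. Conversely, any such choice uses only one center. In one of the three copies all chosen vertices are then leaves, and their triples form a perfect matching. ■

4.2. *The shortest zigzag.*

LEMMA 9. *The problem is NP-complete for LYM graphs with level sizes proportional to $(15,18,21,20,15)$.*

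PROOF. Let $L_3$ and $L_4$ be the vertices and edges of a collection of trees with 21 vertices each, joined by incidence. Divide each tree into three *groups* of seven vertices. Each group is joined by an LYM graph to six members of $L_2$, called its *tags*.

Divide $L_2$ into *blocks* of six tags, each joined completely to five vertices of its own in $L_1$. Divide $L_4$ into blocks whose sizes are multiples of four. A block of size $4j$ is joined completely to $3j$ vertices of its own in $L_5$. Any graph of this form is LYM and has the stated proportions.

A nested partition amounts to the following choices.

1. Each tree has a *root*. Every other vertex is paired with the first edge on its path to the root.
2. The tags of each group are matched into the group, leaving one *free* vertex. Every root is free.
3. Some nonfree vertices, together with their tags and edges, are *long*. All other vertices, tags and edges are *short*. Every block of tags has exactly one short member, and exactly a quarter of every block of edges is short.

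We use two kinds of trees.

*Anchor trees.* The groups are $A$, $B$ and $C$, where $A$ and $C$ each span a path. Join a vertex of $A$ to a vertex of $C$ by a path with successive edges $e_1,e_2,e_3,e_4$ and inner vertices $x_1,x_2,x_3$. Attach four leaves to $x_1$. These leaves and $x_1,x_2,x_3$ form $B$. The blocks of edges are
$$E(A)\cup\{e_1,e_3\},\qquad E(C)\cup\{e_2,e_4\},\qquad \text{the four pendant edges at }x_1 .$$
The tags of $A$ are joined completely to $A$ and form a block, and likewise for $C$. In $B$, one tag $z$ is joined to $x_2$ and $x_3$. The set $Z$ of the other five tags is joined completely to $B\setminus\{x_2\}$. Any $j\ge1$ of these six tags have at least $j+1$ neighbors, as the LYM property requires.

The tree has five short edges, and hence six short vertices. Two are in $A$ and two in $C$, so two are in $B$. We claim that
$$\text{if }x_2\text{ is short, then }x_2\text{ is the root and }x_3\text{ is long.}\tag{4.1}$$
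Indeed, the other short vertex of $B$ must be the one paired with the short pendant edge at $x_1$. So $x_3$ is long, and the root is not in $B\setminus\{x_2\}$. The pendant edges are therefore paired with their leaves, and $x_1$ is long. If the root were in $A$, the first block would be paired with $x_1$, $x_3$ and the six nonroot vertices of $A$. It would have one short edge instead of two. The second block excludes a root in $C$ in the same way. This proves (4.1).

If $x_2$ is long, its tag is $z$. Otherwise $z$ is matched to $x_3$, by (4.1). Thus *$z$ is always long, and $Z$ has exactly one short member*. This state can be realized: choose $x_1$ as root, and make one of its four leaves short.

*Choice trees.* For each triple, take a path $v_0v_1\cdots v_6$ with edges $e_i=v_{i-1}v_i$. Attach fourteen leaves to $v_6$, divided into sets $U,U',R$ of sizes $4,4,6$. The groups are
$$R\cup\{v_0\},\qquad U\cup\{v_1,v_2,v_3\},\qquad U'\cup\{v_4,v_5,v_6\}.$$
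The first group is joined completely to its tags. The other two have *centers* $v_2$ and $v_4$. Each noncentral vertex in them has its own tag, joined to that vertex and to the center. The edges to $U$ form a block, as do the edges to $U'$.

We force the tags of $v_1,v_3,v_5$ to be short and the other fifteen tags to be long, using fifteen anchor trees. Each of the latter tags forms a block with one set $Z$. Each of the former forms a block with five of the tags $z$.

A vertex of $U\cup U'\cup\{v_6\}$ can now be short only if it is free. If the short edge to $U'$ were paired with $v_6$, the root would be in $U'$, and this group would have two free vertices. So its free vertex is a nonroot leaf in $U'$, and $v_6$ is long. It follows that the free vertex of the second group is a nonroot leaf in $U$.

The root is therefore in $R\cup\{v_0\}$. The other vertices of that group are long, as are $v_2$ and $v_4$, while $v_1,v_3,v_5$ are short. If the root is $v_0$, the short edges of the path are $e_1,e_3,e_5$. Otherwise they are $e_2,e_4,e_6$. Both cases can be realized, and in both the edges to $R$ are long.

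*The remaining blocks.* Assign the edges $e_1,e_3,e_5$ of a choice tree to the three elements of its triple. For each element, form a block from its three edges and one edge to a set $R$, using one such edge from each choice tree. The remaining $24t$ edges of the choice trees form a single block.

The element blocks have one short edge each exactly when the trees rooted at $v_0$ give a perfect matching. In that case the other $2t$ choice trees put $6t$ short edges in the last block, as required. ■

4.3. *Arbitrary shapes.* We adjust the level sizes by adding a few vertices. This adapts the ghost elements of [HLS], which are comparable to everything in the other levels. Ours have fewer neighbors, so that chains which skip levels gain nothing from them.

PROOF OF THEOREM 2(b). Assume that the entries of $\mathbf a$ lie in $\{1,\dots,s\}$. We divide $\{1,\dots,s\}$ into consecutive intervals $P_i$ and choose an LYM graph $G_0$ with one level, of size $m_i$, for each interval.

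If $\mathbf a$ has a zigzag, use its five intervals and the graph of Lemma 9, reversing if necessary. Call all of $G_0$ the *core*.

Otherwise take the smallest threshold whose threshold set in $\mathbf a$ has at least four runs, and let the $P_i$ be these runs. After a reversal if necessary, four consecutive runs lie outside, inside, outside and inside the threshold set. Place the graph of Lemma 8 on them as the core. Give each remaining run a level of size $n$ or $m$, according as it is inside or outside, joined completely to its neighboring levels.

Let $P$ be the third run of this core. It has the following property:
$$\text{there are no } r<r'<r''\text{ in }P\text{ with }a_r<a_{r'}>a_{r''}.\tag{4.2}$$
Otherwise the smaller threshold $a_{r'}$ would give at least five runs.

In both cases, $G_0$ has a nested partition if and only if its core does. The $m_i$ are within a factor of two of one another. Moreover, $m_i<m_j$ implies that all entries of $\mathbf a$ in $P_i$ are smaller than all entries in $P_j$.

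Repeat the $i$th level of $G_0$ once for each $r\in P_i$, joining successive repetitions by identity matchings. Take $M=2s^22^s+1$ disjoint copies of the result, and call their vertices *old*. Add $2^{a_r}$ *new* vertices to level $r$. Join all new vertices of consecutive levels. If $r$ and $r'$ are consecutive and $a_r>a_{r'}$, also join the new vertices of level $r$ to all old vertices of level $r'$. The resulting graph $G$ has shape $\mathbf a$.

To check the LYM property, consider consecutive levels $r$ and $r'$. If $a_r=a_{r'}$, their graph is a disjoint union of LYM graphs with equal proportions. If $a_r>a_{r'}$, the fraction $\theta$ of old vertices in level $r$ is at most that in level $r'$. Scale a regular covering of the old vertices of these two levels by $\theta$. The weight still needed in level $r'$ can be supplied evenly by the new vertices of level $r$.

If $G_0$ has a nested partition, use it in every copy. For each $j$, add a chain containing the $j$th new vertex of every level that has one. The levels of each chain form a threshold set of $G$, so this partition is nested.

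Conversely, suppose that $G$ has a nested partition. Call a chain *ordinary* if all its vertices are old and its levels form a set $\bigcup\{P_i:m_i\ge u\}$ for some $u$. At most $s2^s$ chains contain a new vertex. The $j$th largest chain has levels of the required form unless $Mm_i<j\le Mm_i+2^s$ for some $i$. So at most $2s2^s$ chains are not ordinary, and one of the $M$ copies meets only ordinary chains.

Consider two successive vertices of an ordinary chain within the core levels. They lie in consecutive levels, except when the chain skips the run $P$. A path across $P$ can pass from an old vertex to a new one only at a strict ascent of $\mathbf a$. It can return to an old vertex only at a later strict descent. Both steps would lie within $P$, contradicting (4.2).

Successive vertices are thus joined by paths of old vertices, and the core part of an ordinary chain is a chain in a single copy. Restricting to the copy found above, and to one level from each core interval, gives a nested partition of the core.

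For fixed $\mathbf a$ the construction is polynomial. Applied to an instance with no perfect matching, it gives an LYM graph of shape $\mathbf a$ with no nested partition. ■

**5. Extensions.** In [MSTW] the LYM property is generalized by giving the vertices weights $w_i$. Suppose that a level graph has positive integer weights and a weighted regular chain covering in their sense. Replacing each vertex $i$ by $w_i$ copies gives an LYM graph. Hence Theorem 2(a) applies with the total weights of the levels in place of their sizes. It yields a nested family of chains that covers each vertex $i$ exactly $w_i$ times.

Many familiar LYM graphs are *regular*, meaning that the indegree and outdegree of a vertex depend only on its level. This stronger hypothesis does not restore Griggs's conjecture.

**THEOREM 10.** *There is a regular LYM graph with the unimodal level sizes $(105,126,147,2940,140,105)$ that has no nested partition.*

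PROOF. Take the underlying trees of seven anchor trees from §4.2. Keep the groups $A$ and $C$. Let the seven vertices $x_2$ form one group, and divide the remaining 42 vertices arbitrarily into six groups. Join every group completely to six tags, which form a block. Split each block of eight edges into two blocks of four, and attach $L_1$ and $L_5$ as before.

Suppose that this graph has a nested partition. Every group then has two short vertices. The proof of (4.1) used only this fact for $A$ and $C$, together with the numbers of short edges in the three original blocks, so it still applies. The two short vertices in the group of the $x_2$ are therefore both roots. But a group has only one free vertex, a contradiction.

The incidence graph of a tree with 21 vertices has a nonnegative integer weighting with sum 20 at each tree vertex and sum 21 at each tree edge. Replace each incidence of weight $j$ by $j$ paths of length two, whose middle vertices form a new level. The resulting graph is regular and LYM, with the stated sizes. A nested partition of it would restrict to a nested partition of the five-level graph above. ■

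For valleys, the proof of Theorem 7 finds a nested partition in polynomial time by one bipartite matching computation. The proof of Theorem 3 gives no polynomial algorithm. Whether a nested partition can be found in polynomial time for every shape in Theorem 2(a) remains open.
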